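# Sharp spectral bounds for random matrix sums under quantum unique ergodicity are uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baskerville, Keating, Mezzadri, Najnudel and Granziol model the batch Hessian of a neural network as $H=sX+A$, where $A$ is deterministic and the eigenvectors of $X$ obey quantum unique ergodicity (QUE). This paper determines how much that hypothesis says about the limiting spectrum of $H$. We fix any compactly supported, atomless limiting measure for $X$ with computable quantiles, such as the semicircle. We then consider the best asymptotic lower bound on $\mathbb E N^{-1}\operatorname{Tr}f(H)$ that holds under QUE. Given $s$, a rational polynomial $f$ and a finitely supported limiting measure for $A$, approximating this bound to within $1$ is exactly as hard as the halting problem. This remains true if $X$ must obey the optimal isotropic local law and $A$ has arbitrarily small relative rank. The free convolution formula proposed for this model therefore fails, and it cannot be replaced by computable sharp bounds. The proof is a reduction from $\mathrm{MIP}^*=\mathrm{RE}$.

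## 1. Introduction

The spectrum of a sum of two large symmetric matrices is well understood in two extreme situations. If the eigenvectors of one summand are Haar distributed and independent of the other summand, the limiting spectral measure is the free convolution [Voi91]. If nothing is known about the eigenvectors, the possible spectra are described by Horn's inequalities [Kly98, KT99, BL06]. In both cases one can compute the best bound on any polynomial statistic of the spectrum.

Hessians of neural networks motivate an intermediate hypothesis. In [BKM+22] the batch Hessian is modelled as $H=sX+A$. The true Hessian $A$ is deterministic, and most of its eigenvalues vanish. The noise $X$ has a general limiting measure, and its eigenvectors obey *quantum unique ergodicity* in the sense of [BY17]: their projections on any fixed direction are asymptotically independent Gaussians. Theorem 3.4 of [BKM+22] asserts that this suffices for free addition, and the outlier formula of that paper is derived from it. We shall see that QUE does not suffice. It is then natural to look for a corrected theorem, for instance an analogue of Horn's inequalities for the spectra that QUE allows.

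This paper shows that no effective theorem of that kind exists. Fix a compactly supported, atomless limiting measure for $X$ with computable quantiles. Our main result, Theorem 5.4, concerns the sharp lower bound that QUE gives for a polynomial statistic of $H$. The input consists of the polynomial, the scale $s$ and a finitely supported limiting measure for $A$. No algorithm approximates the bound, and no algorithm lists all the valid strict inequalities. The result persists if $X$ must also obey the optimal isotropic local law. In the semicircle case one may further require its eigenvalues to be exactly those of the Gaussian Orthogonal Ensemble (GOE).

The closest earlier work relates Horn's problem to Connes' embedding problem. Collins and Dykema [CD08] showed that the embedding problem is equivalent to a version of Horn's problem with *matrix* coefficients, concerning $a_1\otimes x_1+a_2\otimes x_2$. For the ordinary sum, Horn's inequalities hold in every finite factor [BCD+10], so no such phenomenon occurs there. The embedding problem was settled by the theorem $\mathrm{MIP}^*=\mathrm{RE}$ [JNV+20, BCV25], which is our source of undecidability. We show that QUE makes the ordinary sum of two matrices as hard as the games in that theorem. Valid sufficient conditions for freeness without Haar eigenvectors can be found in [AF14].

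The main difficulty is that QUE seems to leave no room for an encoding. Reductions from games prescribe which subspaces are orthogonal. Under QUE, every spectral subspace of $X$ overlaps every spectral subspace of $A$ in proportion to their dimensions. We must therefore make a single statistic of $H$ force out a corner in which the overlaps follow a prescribed pattern.

Section 2 sets up the model. Section 3 gives a variational formula for the sharp bound. Section 4 encodes a Turing machine in two families of projections with uniform overlaps. Section 5 transfers the encoding to the spectrum of $H$ and proves the main result. Section 6 concludes.

**Notation.**

- $\operatorname{tr}$ is the normalised matrix trace.
- $(\mathcal M,\tau)$ is a von Neumann algebra with a faithful normal tracial state, and $\|b\|_2=\tau(b^*b)^{1/2}$. The *law* of a self-adjoint element is its spectral measure under $\tau$.
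- A *partition* is a finite family of orthogonal projections with sum $1$.
- $g_\mu$ is the Stieltjes transform of $\mu$, and $\mathtt r(\mu)$ is the right edge of its support.
- To *compute* a real number or a Lipschitz function is to give an algorithm approximating it to any accuracy, together with a Lipschitz bound in the second case.

## 2. The random matrix model

### 2.1. The model

Throughout, $\mu$ is a fixed compactly supported probability measure without atoms, and $\xi:[0,1]\to\mathbb R$ is its quantile function. We say that $\mu$ has *computable quantiles* if $\xi(t)$ can be computed from rational $t$.

A *noise model* is a sequence of random real symmetric $N\times N$ matrices $X=\sum_k\lambda_k\mathbf u_k\mathbf u_k^T$, with $\lambda_1\le\dots\le\lambda_N$ and orthonormal $\mathbf u_k$, such that
$$\mathbb E\,\frac1N\sum_{k=1}^N|\lambda_k-\xi(k/N)|^p\to0\qquad\text{for every }p\ge1.\tag{2.1}$$
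We study $H=sX+A$, where $s\in(0,1)$. The matrices $A$ are deterministic, real symmetric and uniformly bounded, with limiting spectral measure $\nu$. Our hard instances use only the measures
$$\nu_{m,K}=\Big(1-\frac1K\Big)\delta_0+\frac1{K(m+1)}\sum_{j=0}^m\delta_{j+1}.\tag{2.2}$$

### 2.2. Quantum unique ergodicity and sharp bounds

As in [BKM+22, Assumption 2.3], a noise model *has QUE* if there are sets $\mathbb T_N\subset[N]$ with $|\mathbb T_N^c|=o(N)$ for which the following holds. For each polynomial $\varphi$ in $n$ variables there is $\varepsilon>0$ such that, for large $N$,
$$\sup_{\|\mathbf q\|=1}\ \sup_{I\subset\mathbb T_N,\,|I|=n}\Big|\mathbb E\varphi\big((N(\mathbf q^T\mathbf u_k)^2)_{k\in I}\big)-\mathbb E\varphi\big((g_k^2)_{k\in I}\big)\Big|\le N^{-\varepsilon}.\tag{2.3}$$
Here the $g_k$ are independent standard Gaussians. For a real polynomial $f$, the sharp lower bound under QUE is
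$$\mathcal I(\nu,s,f)=\inf_{X,A}\ \liminf_{N\to\infty}\ \mathbb E\operatorname{tr}f(sX+A).\tag{2.4}$$
The infimum is over all noise models with QUE and all $A$ with limit $\nu$.

Our examples satisfy more than QUE. Write $G(z)=(z-X)^{-1}$. We call a noise model *strong* if three conditions hold:

1. Its eigenvectors are independent of its eigenvalues.
2. The estimate (2.3) holds with $\mathbb T_N=[N]$ and error $O(N^{-1/2})$.
3. For every $p\ge 2$, all large $N$, all unit vectors $\mathbf q,\mathbf q'$ and all $z$ with $\Im z>0$,
$$\mathbb E\Big[\big|\mathbf q^TG(z)\mathbf q'-\mathbf q^T\mathbf q'\operatorname{tr}G(z)\big|^p\ \Big|\ (\lambda_k)_k\Big]^{1/p}\le C_p\sqrt{\frac{|\Im\operatorname{tr}G(z)|}{N\Im z}}.\tag{2.5}$$

If $\lambda_k=\xi(k/N)$, integration by parts gives $|\operatorname{tr}G(z)-g_\mu(z)|\le\pi/(N\Im z)$. Then (2.5) and Markov's inequality give the optimal isotropic local law. For GOE eigenvalues the same follows from the averaged local semicircle law [EY17].

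### 2.3. Unbiased pairs

We call $(\mathcal M,\tau)$ *embeddable* if each finitely generated subalgebra has a trace-preserving embedding in a tracial ultraproduct of matrix algebras. We use the following standard facts.

- Algebras of bounded random matrices, with the trace $\mathbb E\operatorname{tr}$, are embeddable.
- Embeddability passes to tracial ultraproducts and to corners with normalised trace.
- A partition in a matrix ultraproduct lifts to a sequence of matrix partitions.
- Weyl's inequality gives $|\tau h(b)-\tau h(b')|\le\operatorname{Lip}(h)\|b-b'\|$ for self-adjoint $b,b'$.

Partitions $(P_i)$ and $(Q_j)$ are *unbiased* if $\tau(P_iQ_j)=\tau(P_i)\tau(Q_j)$ for all $i,j$. An *unbiased pair of type $\nu$* consists of self-adjoint elements $x,a$ of an embeddable algebra, with laws $\mu,\nu$, such that
$$\tau\big(g(x)h(a)\big)=\tau(g(x))\,\tau(h(a))\tag{2.6}$$
for all polynomials $g,h$. The identity then holds for all bounded Borel $g,h$. It says that $x$ and $a$ generate orthogonal subalgebras in the sense of Popa [Pop83].

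## 3. Spectral addition under QUE

### 3.1. An intermediate result on QUE

We first turn any two unbiased matrix partitions into a strong noise model. The construction uses block-diagonal Haar rotations, which are familiar from rectangular free probability [Ben09].

Let $(P_i)_{i=1}^L$ and $(Q_j)$ be unbiased partitions of non-zero real $d\times d$ matrices, with $\operatorname{tr}P_i=1/L$. Take the direct sum of $\lfloor N/d\rfloor$ copies, and add the remaining coordinates to the first member of each partition. This gives partitions $(P_i^N)$ and $(Q_j^N)$ of size $N$.

Choose independent Haar orthonormal bases of the ranges of $P_1^N,\dots,P_L^N$, and list their vectors in that order as $\mathbf v_1,\dots,\mathbf v_N$. Independently, let $O$ be Haar distributed on the group of orthogonal matrices commuting with every $Q_j^N$. Put $\mathbf u_k=O\mathbf v_k$.

**Lemma 3.1.** *For any eigenvalues that satisfy (2.1) and are independent of these choices, $X=\sum_k\lambda_k\mathbf u_k\mathbf u_k^T$ is a strong noise model.*

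*Proof.* Fix a unit vector $\mathbf q$ and put $r_i=\|P_i^NO^T\mathbf q\|$. The vectors $Q_j^NO^T\mathbf q$ are independent, and each is uniform on a sphere of dimension proportional to $N$. Unbiasedness gives
$$\mathbb Er_i^2=\sum_j\|Q_j^N\mathbf q\|^2\,\frac{\operatorname{tr}(P_i^NQ_j^N)}{\operatorname{tr}Q_j^N}=\frac1L+O(N^{-1}).$$
By concentration on spheres, $r_i^2-1/L$ is $O(N^{-1/2})$ in every $L^p$, uniformly in $\mathbf q$.

Let $I_i$ index the $i$-th basis. Given $O$, the vectors $(\mathbf q^T\mathbf u_k)_{k\in I_i}$ are independent and uniform on spheres of radii $r_i$. Hence, jointly in distribution,
$$N(\mathbf q^T\mathbf u_k)^2=\kappa_ig_k^2\quad(k\in I_i),\qquad\kappa_i=\frac{Nr_i^2}{\sum_{l\in I_i}g_l^2}.$$
Since $|I_i|=N/L+O(1)$, each $\kappa_i-1$ is $O(N^{-1/2})$ in every $L^p$. Hölder's inequality gives (2.3) with error $O(N^{-1/2})$.

In the same representation,
$$\mathbf q^TG\mathbf q-\operatorname{tr}G=\frac1N\sum_k\frac{g_k^2-1}{z-\lambda_k}+\frac1N\sum_i\sum_{k\in I_i}\frac{(\kappa_i-1)g_k^2}{z-\lambda_k}.$$
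Given the eigenvalues, both sums have $L^p$ norm at most $C_pN^{-1}(\sum_k|z-\lambda_k|^{-2})^{1/2}$. For the first sum this follows from independence, and for the second from the Minkowski and Cauchy–Schwarz inequalities. This bound is the right side of (2.5). Polarisation gives the case $\mathbf q'\ne\mathbf q$. ∎

### 3.2. A variational formula

**Theorem 3.2.** *Let $\nu=\sum_j\nu_j\delta_{a_j}$ be finitely supported, with positive rational weights. Then*
$$\mathcal I(\nu,s,f)=\inf\big\{\tau f(sx+a):(x,a)\text{ is an unbiased pair of type }\nu\big\}.\tag{3.1}$$
*The value is unchanged if (2.4) is restricted to strong noise models with any prescribed eigenvalue distributions satisfying (2.1). If $\mu$ has computable quantiles, then from rational data $(\nu,s,f)$ one can compute a sequence of rationals decreasing to $\mathcal I(\nu,s,f)$.*

*Proof.* Let $\mathcal U$ be the right side of (3.1), and let $\mathcal I'\ge\mathcal I$ be the restricted infimum. Let $\mathcal U_L$ be the infimum of
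$$\operatorname{tr}f\Big(s\sum_{i=1}^L\xi(i/L)P_i+\sum_ja_jQ_j\Big)\tag{3.2}$$
over unbiased partitions of rational matrices of any size, with $\operatorname{tr}P_i=1/L$ and $\operatorname{tr}Q_j=\nu_j$.

Rounding $\xi(t)$ to $\xi(\lceil Lt\rceil/L)$ has $L^1$ error at most $(\xi(1)-\xi(0))/L$. It therefore changes the statistics below by at most $C/L$, where $C$ is explicit in $f$ and the supports of $\mu$ and $\nu$. We prove
$$\mathcal U\le\mathcal I,\qquad\mathcal U_L\le\mathcal U+C/L,\qquad\mathcal I'\le\mathcal U_L+C/L.\tag{3.3}$$

*First inequality.* Take $X$ with QUE. By (2.1) and Hölder's inequality, replacing each $\lambda_k$ by $\xi(k/N)$ changes $\mathbb E\operatorname{tr}f(H)$ by $o(1)$. Make this replacement, and let $g,h$ be polynomials. Applying (2.3) with $\mathbf q$ running over an eigenbasis of $A$ gives
$$\mathbb E\,\mathbf u_k^Th(A)\mathbf u_k=\operatorname{tr}h(A)+o(1),$$
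uniformly in $k\in\mathbb T_N$. The left side is bounded for the other $o(N)$ indices. Hence $\mathbb E\operatorname{tr}g(X)h(A)\to\int g\,d\mu\int h\,d\nu$. An ultraproduct along a subsequence attaining the lower limit in (2.4) is then an unbiased pair with that value of the statistic.

*Second inequality.* Take an unbiased pair. Let $(P_i)$ be the spectral partition of $x$ into $L$ consecutive intervals of equal mass, and let $(Q_j)$ be the spectral partition of $a$. By embeddability, there are matrix partitions $(P_i')$ and $(Q_j')$ that approximate any finite set of their mixed moments. Doubling the size makes these matrices real. We may also take them rational, because rational orthogonal matrices are dense.

Fix a rational $\kappa\in(0,1)$. For a good enough approximation, all the rational numbers
$$w_{ij}=\nu_j/L-\kappa\operatorname{tr}(P_i'Q_j')$$
are positive. Form a direct sum in which $(P',Q')$ has relative dimension $\kappa$, and the one-dimensional pair with $P_i=Q_j=1$ has relative dimension $w_{ij}$. The resulting partitions are exactly unbiased. Letting $\kappa\to1$ and improving the approximation proves the inequality.

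*Third inequality.* Apply Lemma 3.1 and take $A=\sum_ja_jQ_j^N$. Since $O$ commutes with $A$, the matrix $H$ is conjugate to $s\sum_k\lambda_k\mathbf v_k\mathbf v_k^T+A$. Its expected statistic is within $C/L+o(1)$ of (3.2).

Now (3.3) gives $\mathcal U=\mathcal I=\mathcal I'=\inf_L(\mathcal U_L+C/L)$. Enumerating $L$ and the rational partitions proves the last assertion. ∎

**Remark 3.3.** Commuting independent $x,a$ form an unbiased pair. For them, $\tau((sx+a)^4)$ exceeds its free value by $2s^2\operatorname{Var}(\mu)\operatorname{Var}(\nu)$. Taking $f(t)=-t^4$ and $\lambda_k=\xi(k/N)$ in Theorem 3.2 therefore gives a counterexample to [BKM+22, Theorem 3.4]. One gap in the argument there is in the proof of Lemma 3.3, where a difference of expectations of products is treated as a product of differences.

## 4. Turing machines and unbiased partitions

We say that a system of conditions *encodes* a Turing machine $T$ if it has a solution in a complex matrix algebra when $T$ halts, and no solution in any embeddable algebra otherwise.

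### 4.1. Linear equations in unitaries

A synchronous game has finitely many questions and answers, a distribution on pairs of questions, and a rule deciding which pairs of answers win. A *strategy* assigns to each question $\mathsf x$ a partition $(\Pi^{\mathsf x}_{\mathsf a})_{\mathsf a}$ in a common matrix algebra. It answers $(\mathsf x,\mathsf y)$ with $(\mathsf a,\mathsf b)$ with probability $\operatorname{tr}(\Pi^{\mathsf x}_{\mathsf a}\Pi^{\mathsf y}_{\mathsf b})$.

**Theorem 4.1** ([JNV+20]; this form is contained in [BCV25, Theorem 1.1]). *From a Turing machine $T$ one can compute a synchronous game with the following properties. If $T$ halts, some strategy wins with probability $1$. Otherwise every strategy wins with probability at most $1/2$.*

**Lemma 4.2.** *From $T$ one can compute a system that encodes $T$, with finitely many unitary unknowns $(u_v)_{v\in V}$ and finitely many equations $R$ of the form*
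$$\sum_{v\in R}u_v^{\epsilon(R,v)}=1,\qquad\epsilon(R,v)=\pm1.\tag{4.1}$$
*Here $v\in R$ means that $u_v$ occurs in $R$, and it occurs there only once.*

*Proof.* Ask for partitions with $\Pi^{\mathsf x}_{\mathsf a}\Pi^{\mathsf y}_{\mathsf b}=0$ whenever $(\mathsf x,\mathsf y)$ has positive probability and $(\mathsf a,\mathsf b)$ loses. This system encodes $T$, since a solution in an embeddable algebra lifts to strategies whose winning probabilities tend to $1$.

We make the conditions linear in the usual way (compare [Ji13]). Projections satisfy $\Pi\Pi'=0$ exactly when $\Pi+\Pi'+\Pi''=1$ for a further projection $\Pi''$. If $\Pi$ and $\Pi'$ are the same unknown, the condition is simply $\Pi=0$. After the substitution $u=1-2\Pi$, each condition says that a sum of distinct self-adjoint unitaries equals an integer.

A unitary $u$ is self-adjoint exactly when $u+u'=0$ and $u^{-1}+u'=0$ for a further unitary $u'$. Finally, we make every right side equal to $1$ by adding new unknowns that are forced to be $\pm1$. The equation $u=1$ has the form (4.1), and the equations $u'=1$, $u''=1$, $u+u'+u''=1$ force $u=-1$. ∎

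### 4.2. A single linear relation

Next we replace the system by one linear relation among projections with prescribed overlaps. Single relations among projections are known to have a rich representation theory [KRS02]. We need an encoding in which every trace is known in advance, and the following rigid configuration provides it. In the rest of this section, $\operatorname{Tr}$ denotes a positive multiple of $\tau$.

**Lemma 4.3.** *Let $p,p_1,\dots,p_r$ be mutually orthogonal projections of trace $1$, and put $\alpha=3r$. Let $e_0\le p+\sum_ip_i$ and $e_i\le p+p_i$, for $1\le i\le r$, be projections of trace $1$ with*
$$\operatorname{Tr}(pe_0)=\frac{\alpha^2}{\alpha^2+r},\qquad\operatorname{Tr}(pe_i)=\frac12.$$
*Put $\Gamma=(\alpha^2+r)e_0+2\alpha\sum_{i=1}^re_i$. If $\Gamma p\in\mathbb Cp$, then there are $v_i$ with $v_i^*v_i=p$ and $v_iv_i^*=p_i$ such that*
$$(\alpha^2+r)e_0=\Big(\alpha p+\sum_iv_i\Big)\Big(\alpha p+\sum_iv_i\Big)^*,\qquad2e_i=(p-v_i)(p-v_i)^*.\tag{4.2}$$
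*Conversely, for any such $v_i$, (4.2) defines projections as above. They satisfy $\operatorname{Tr}(p_ie_0)=1/(\alpha^2+r)$ and*
$$\Gamma=(\alpha^2+\alpha r)p+(\alpha+1)\sum_ip_i+\sum_{i\ne i'}v_iv_{i'}^*.\tag{4.3}$$

*Proof.* The converse follows by multiplying out. For the direct statement, put $Y_0=(\alpha^2+r)e_0$, $Y_i=2\alpha e_i$ and $\beta=(\alpha^2-r)/2$. Write
$$pY_0p=\tfrac12(\alpha^2+r)p+B,\qquad pY_ip=\alpha p-B_i.$$
Then $\operatorname{Tr}B=\beta$, $\operatorname{Tr}B_i=0$ and $\|B_i\|\le\alpha$. Since $p\Gamma p$ is a multiple of $p$,
$$B=\beta p+\sum_iB_i\ge(\beta-r\alpha)p\ge0.$$

Since $(1-p)\Gamma p=0$, we also have
$$(1-p)Y_0p=-\sum_ip_iY_ip.$$
The summands on the right have orthogonal ranges. Multiply each side on the left by its adjoint, and use $Y_0^2=(\alpha^2+r)Y_0$ and $Y_i^2=2\alpha Y_i$. This gives
$$\tfrac14(\alpha^2+r)^2p-B^2=\sum_i(\alpha^2p-B_i^2),\qquad\text{that is,}\qquad B^2=\beta^2p+\sum_iB_i^2.$$
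As $B\ge0$, it follows that $B\ge\beta p$. The traces agree, so $B=\beta p$ and every $B_i$ vanishes.

Set $v_i=-\alpha^{-1}p_iY_ip$. Then $v_i^*v_i=p$, and comparing traces gives $v_iv_i^*=p_i$. Moreover
$$Y_ip=\alpha(p-v_i),\qquad Y_0p=\alpha\Big(\alpha p+\sum_iv_i\Big).$$
If a projection $e$ of trace $1$ satisfies $pep=tp$ with $t>0$, then $t^{-1}epe$ is a subprojection of $e$ of trace $1$, so it equals $e$. Applying this to $e_0$ and to each $e_i$ gives (4.2). ∎

**Lemma 4.4.** *From $T$ one can compute integers $n,m_0\ge1$, non-zero integers $c_j$, and rationals $t_{ij}\in[0,1]$ such that the following system encodes $T$. The unknowns are a partition $(p_i)_{i=1}^n$ and projections $(e_j)_{j=1}^{m_0}$. With $\operatorname{Tr}=n\tau$, the conditions are*
$$\operatorname{Tr}p_i=1,\qquad\operatorname{Tr}(p_ie_j)=t_{ij},\qquad\sum_jc_je_j\in\operatorname{span}\{p_1,\dots,p_n\}.\tag{4.4}$$

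*Proof.* Start from (4.1). Let $I$ consist of two symbols $v^\pm$ for each unknown and two symbols $R^\pm$ for each equation. Call the following pairs *marked*:
$$\{R^+,R^-\},\qquad\{v^{\epsilon},R^+\},\qquad\{v^{-\epsilon},R^-\}\qquad(v\in R,\ \epsilon=\epsilon(R,v)).$$
Form a list $\mathcal S$ of subsets $S\subset I$ with weights $\omega_S$:

- the whole set $I$, with weight $-1$;
- for each $v$, the set $S_v=\{v^+,v^-\}\cup\{R^+,R^-:v\in R\}$, with weight $1$;
- two copies of each unmarked pair, each with weight $|V|+1$.

Consider the following system in unitaries $w_{S,i}$, where $i\in S$:
$$w_{I,i}=1,\qquad\sum_{S\ni i,i'}\omega_S\,w_{S,i}w_{S,i'}^*=0\quad(i\ne i').\tag{4.5}$$
The marked pairs of the second and third kinds give $w_{S_v,R^+}=w_{S_v,v^\epsilon}$ and $w_{S_v,R^-}=w_{S_v,v^{-\epsilon}}$. The pair $\{R^+,R^-\}$ then gives (4.1) for $u_v=w_{S_v,v^+}w_{S_v,v^-}^*$.

Conversely, take a matrix solution of (4.1). Setting $w_{S_v,v^+}=u_v$ and $w_{S_v,v^-}=1$, and using the identities just displayed, solves the marked equations. At an unmarked pair, the sets $I$ and $S_v$ contribute a matrix of norm at most $|V|+1$. The two copies of that pair can cancel it, because every matrix of norm at most $2$ is a sum of two unitaries. Thus (4.5) encodes $T$.

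Now index the partition by $I\sqcup\mathcal S$. For each $S\in\mathcal S$, introduce the $|S|+1$ projections of Lemma 4.3, with $p=p_S$ and with $(p_i)_{i\in S}$ as the other projections. Prescribe the overlaps given in that lemma, and prescribe overlap zero with every other member of the partition. Zero overlap implies orthogonality, so the support conditions of the lemma hold. Let $\Gamma_S$ be the corresponding combination, and define the $c_j$ by $\sum_jc_je_j=\sum_S\omega_S\Gamma_S$.

Given a solution of (4.5) in $M_d$, use matrix units $E_{ii'}$ to set $p_i=E_{ii}\otimes1$ and $v_{S,i}=E_{iS}\otimes w_{S,i}$. By (4.3), the projections (4.2) solve (4.4).

Conversely, suppose (4.4) holds. Only $\Gamma_S$ acts non-trivially on $p_S$, so $\Gamma_Sp_S\in\mathbb Cp_S$. Lemma 4.3 supplies partial isometries $v_{S,i}$, and (4.3) gives
$$\sum_{S\ni i,i'}\omega_Sv_{S,i}v_{S,i'}^*=0\qquad(i\ne i').$$
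Choose $i_S\in S$ for each $S$. Then $w_{S,i}=v_{I,i}^*v_{S,i}v_{S,i_S}^*v_{I,i_S}$ solves (4.5) in the corner $p_I\mathcal Mp_I$. ∎

### 4.3. Making the overlaps uniform

The overlaps $t_{ij}$ are far from uniform. We correct them by enlarging each $p_i$ with an extra subspace. An additional operator $Z_0$ will force these subspaces to split off again.

**Proposition 4.5.** *From $T$ one can compute integers $n\ge1$, $m\ge2$ and a rational $\delta>0$ with the following property. Suppose we are given distinct computable numbers $\theta_1,\dots,\theta_n\in(1-\delta,1)$ and a multiple $M$ of $m+1$ with $M\ge(m+1)\sum_{i=1}^n(1+i)$. Put*
$$\pi_i=\frac{1+i}M\quad(1\le i\le n),\qquad\pi_0=1-\sum_{i=1}^n\pi_i.$$
*Then one can compute a number $\chi$ and Lipschitz functions $h_0,\dots,h_m$, vanishing at $0$, as follows. For partitions $(P_i)_{i=0}^n$ and $(Q_j)_{j=0}^m$ with*
$$\tau(P_iQ_j)=\frac{\pi_i}{m+1},\tag{4.6}$$
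*define*
$$\Theta=\sum_{i=1}^n\theta_iP_i,\qquad\Phi=\chi+\sum_{j=0}^m\tau\,h_j(Q_j\Theta Q_j).\tag{4.7}$$
*If $T$ halts, then $\Phi=0$ for some such partitions in a matrix algebra. Otherwise $\Phi>0$ for all such partitions in embeddable algebras.*

*Proof.* *Step 1: parameters.* Take the data of Lemma 4.4, and put $m=m_0+n$ and $t_{i,m_0+l}=\delta_{il}$. Set
$$\gamma_j=\kappa c_j\quad(j\le m_0),\qquad\gamma_{m_0+i}=\theta_i-1-\kappa\sum_{j\le m_0}c_jt_{ij},$$
where the rational $\kappa>0$ is so small that $0<|\gamma_j|<\delta$ for every $j$. The new overlaps force $e_{m_0+i}=p_i$. Hence (4.4) is equivalent to
$$\operatorname{Tr}p_i=1,\qquad\operatorname{Tr}(p_ie_j)=t_{ij}\quad(j\le m),\qquad\sum_{j=1}^m\gamma_je_j=\sum_{i=1}^n(\theta_i-1)p_i.\tag{4.8}$$

For $1\le i\le n$ and $1\le j\le m$, define
$$z_{i0}=\frac{(1+i)\theta_i}{i(m+1)},\qquad z_{ij}=z_{i0}-\frac1i\Big(\frac1m+\gamma_jt_{ij}\Big).\tag{4.9}$$
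Since $\sum_j\gamma_jt_{ij}=\theta_i-1$, we have $\sum_{j=0}^mz_{ij}=\theta_i$. As $\delta\to0$, the numbers (4.9) tend uniformly to $\frac1{m+1}(1+\frac1i)$ and $\frac1{m+1}(1-\frac1{im})$ respectively. We can therefore choose $\delta$, depending only on $n$ and $m$, so that
$$1>z_{10}>\dots>z_{n0}>0,\qquad0<z_{1j}<\dots<z_{nj}<\frac1m-\delta\quad(j\ge1).\tag{4.10}$$

*Step 2: the functional.* We exploit the opposite orderings in (4.10) through Young's inequality. For $j\ge1$, choose a continuous, piecewise linear, non-increasing function $g_j$ on $[0,1]$ with $g_j(z_{ij})=z_{i0}$ and $g_j=0$ on $[1/m-\delta,1]$. Put
$$\Sigma_j=\{z_{1j},\dots,z_{nj},\,1/m,\,1/m+\gamma_j\}\subset(0,1),$$
$$\phi_j(z)=\min_{0\le w\le1}\Big(zw-\int_0^wg_j\Big),\qquad\psi_j(w)=\int_0^wg_j-\operatorname{dist}(w,\Sigma_j).$$
The function being minimised is convex, with derivative $z-g_j(w)$. So on $[0,1]^2$,
$$\Delta_j(z,w):=zw-\phi_j(z)-\psi_j(w)\ge0,$$
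with equality exactly when $w\in\Sigma_j$ and $z=g_j(w)$.

Given partitions satisfying (4.6), work in the corner of $P=1-P_0$, and put $Z_j=\Theta^{1/2}Q_j\Theta^{1/2}$. With $\operatorname{Tr}=M\tau$, we have
$$0\le Z_j\le1,\qquad\sum_{j=0}^mZ_j=\Theta,\qquad\operatorname{Tr}(P_iZ_j)=iz_{i0}\quad(i\ge1,\ j\ge0).\tag{4.11}$$
Define
$$\Phi=\sum_{j=1}^m\tau\Big(P\big[Z_0Z_j-\phi_j(Z_0)-\psi_j(Z_j)\big]\Big).$$

This has the form (4.7). Indeed, $\sum_{j\ge1}\tau(Z_0Z_j)=\tau(Z_0\Theta)-\tau(Z_0^2)$, and $\tau(Z_0\Theta)$ is a known constant by (4.11). Also $Z_j$ and $Q_j\Theta Q_j$ have the same law in $\mathcal M$, so for any continuous $h$,
$$\tau(Ph(Z_j))=h(0)(1-\pi_0)+\tau\big((h-h(0))(Q_j\Theta Q_j)\big).$$
We extend the resulting $h_j$ by constants outside $[0,1]$.

The $j$-th term of $\Phi$ is the integral of $\Delta_j$ against the positive measure
$$J\times J'\mapsto\tau\big(P1_J(Z_0)1_{J'}(Z_j)\big).$$
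The integral of $(z-g_j(w))^2$ against this measure is $\|Z_0-Pg_j(Z_j)\|_2^2$. Hence $\Phi\ge0$, with equality exactly when, in the corner of $P$,
$$\operatorname{spec}Z_j\subset\Sigma_j\quad\text{and}\quad Z_0=g_j(Z_j)\qquad(1\le j\le m).\tag{4.12}$$

*Step 3: a zero of $\Phi$ solves (4.8).* Assume (4.12), and let $F_i$ be the spectral projection of $Z_0$ at $z_{i0}$. By (4.10), it is also the spectral projection of every $Z_j$ at $z_{ij}$. Summing over $j$ gives $\Theta F_i=\theta_iF_i$, so $F_i\le P_i$.

It follows that $\operatorname{Tr}(P_iZ_0)=z_{i0}\operatorname{Tr}F_i$, so (4.11) gives $\operatorname{Tr}F_i=i$. Thus $p_i=P_i-F_i$ has trace $1$. Put $p=\sum_ip_i$. By (4.12), $Z_jp=p/m+\gamma_je_j$ for a projection $e_j\le p$. Moreover
$$\operatorname{Tr}(p_iZ_j)=iz_{i0}-iz_{ij}=\frac1m+\gamma_jt_{ij},$$
so $\operatorname{Tr}(p_ie_j)=t_{ij}$. Finally, $Z_0p=0$ gives $\sum_j\gamma_je_j=\Theta p-p$. We have solved (4.8) in $p\mathcal Mp$. If $\mathcal M$ is embeddable, then $T$ must halt.

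*Step 4: the halting case.* Take a matrix solution of (4.8), and let $d$ be the common rank of the $p_i$. Put $p=\sum_ip_i$. Adjoin mutually orthogonal subspaces of dimensions $id$, with projections $F_i$, and call the enlarged space $\mathcal H$. Define
$$P_i=p_i+F_i,\qquad Z_0=\sum_iz_{i0}F_i,\qquad Z_j=\frac pm+\gamma_je_j+\sum_iz_{ij}F_i.$$
With traces measured in units of $d$, these operators satisfy (4.11) and (4.12).

We obtain the $Q_j$ by Naimark dilation. The map $(Z_j^{1/2}\Theta^{-1/2})_{j=0}^m$ is an isometry from $\mathcal H$ to $\mathcal H^{m+1}$. Enlarge each of the $m+1$ summands to dimension $Md/(m+1)$, and let $Q_j$ project onto the $j$-th. Identify $\mathcal H$ with its image, and let $P_0$ project onto the orthogonal complement. Then $\Theta^{1/2}Q_j\Theta^{1/2}=Z_j$. So (4.11) gives (4.6) for $i\ge1$, and the case $i=0$ follows by subtraction. By (4.12), $\Phi=0$. ∎

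## 5. Uncomputability of the sharp bounds

### 5.1. Intermediate results on compressions

Proposition 4.5 uses an operator $\Theta$ with finite spectrum, whereas $\mu$ has no atoms. We shall force the compression of $x$ to the range of $a$ to have finite spectrum.

Fix $T$, and assume that $\mu$ has computable quantiles. Take $n,m,\delta$ from Proposition 4.5. For an admissible $M$, cut the line into consecutive intervals $J_0,\dots,J_n$ of $\mu$-masses $\pi_0,\dots,\pi_n$. Let $\ell$ be the affine map that sends the $\mu$-barycentre of $J_0$ to $0$ and $\mathtt r(\mu)$ to $1$. Let $\theta_i$ be the image under $\ell$ of the barycentre of $J_i$. Then
$$0=\theta_0<\theta_1<\dots<\theta_n<1,$$
and $\theta_1\to1$ as $M\to\infty$. We can therefore find $M$ with $\theta_1>1-\delta$. Fix it, and take $\chi$ and the $h_j$ from the proposition. Let $b_1,\dots,b_n$ be the images of the cut points, and let $\mu'$ be the image of $\mu$.

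Let $(x,a)$ be an unbiased pair of type $\nu_{m,K}$, where $K\ge2$. Write
$$a=\sum_{j=0}^m(j+1)q_j,\qquad q=\sum_{j=0}^mq_j,\qquad q_*=1-q,\qquad y=\ell(x),\qquad E_i=1_{J_i}(x).$$
Thus $\tau(q)=1/K$ and $\tau(yE_i)=\pi_i\theta_i$. Define
$$\begin{aligned}
\Psi_1&=K\sum_{r=1}^n\Big[\tau\big(q_*(y-b_r)_+\big)-\tau\big((q_*(y-b_r)q_*)_+\big)\Big],\\
\Psi_2&=K\tau\big((qyq)^2\big)-\sum_i\pi_i\theta_i^2,\\
\Psi_3&=\chi+K\sum_{j=0}^m\tau\,h_j(q_jyq_j).
\end{aligned}$$
The first quantity tests whether $q$ commutes with the $E_i$. The second then tests whether $qyq$ equals $\sum_i\theta_iqE_i$. The third evaluates $\Phi$.

**Lemma 5.1.** *From $T$ one can compute a constant $C$ with the following property. If $T$ halts, then for every $K\ge2$ some unbiased pair of type $\nu_{m,K}$ has $\Psi_1=0$ and $|\Psi_2|,|\Psi_3|\le C/K$.*

*Proof.* Take partitions $(P_i)$ and $(Q_j)$ in some $M_{d'}$ that satisfy (4.6) and have $\Phi=0$. Let $W\in M_K$ be the rank-one projection with all entries $1/K$. For $t\in[0,1]$ and $1\le l\le K$, put
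$$\xi_{il}(t)=\xi\Big(\pi_0+\dots+\pi_{i-1}+\pi_i\,\frac{l-1+t}K\Big).$$
Let $D_l\in M_K$ be the $l$-th diagonal matrix unit. In $M_{d'}\otimes M_K\otimes L^\infty[0,1]$, set
$$x=\sum_{i,l}P_i\otimes D_l\otimes\xi_{il},\qquad q_j=Q_j\otimes W\otimes1.$$
Then $x$ has law $\mu$. Since $\operatorname{tr}(D_lW)=K^{-2}$, (4.6) shows that the pair is unbiased.

The projection $q$ commutes with each $E_i=P_i\otimes1\otimes1$, so $\Psi_1=0$. Further,
$$qyq=\sum_iP_i\otimes W\otimes\frac1K\sum_l\ell(\xi_{il}).$$
The last factor is a Riemann sum of a monotone function whose mean is $\theta_i$. Hence
$$\|qyq-\Theta\otimes W\otimes1\|\le\operatorname{diam}(\operatorname{supp}\mu')/K.$$
Weyl's inequality in the corner of $q$, whose normalised trace is $K\tau$, gives the bounds on $\Psi_2$ and $\Psi_3$. ∎

**Lemma 5.2.** *If $T$ does not halt, there are positive integers $\Lambda_1,\Lambda_2,\Lambda_3$ such that*
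$$\Lambda_1\Psi_1+\Lambda_2\Psi_2+\Lambda_3\Psi_3\ge4$$
*for every $K\ge2$ and every unbiased pair of type $\nu_{m,K}$.*

*Proof.* *Step 1: $\Psi_1$ controls commutators, uniformly in $K$.* Fix $r$ and put $B=y-b_r$. Let $e\le q_*$ be the spectral projection of $q_*Bq_*$ on $(0,\infty)$, and put $e'=q_*-e$. The $r$-th bracket in $\Psi_1$ equals
$$\tau(q_*B_+)-\tau(eB)=\tau(e'B_+)+\tau(eB_-).$$
In particular $\Psi_1\ge0$.

For $\rho\ge0$, let $E_\pm^\rho$ be the spectral projection of $\pm B$ on $(\rho,\infty)$. For $\rho>0$, the last identity bounds both $K\|e'E_+^\rho\|_2^2$ and $K\|E_-^\rho e\|_2^2$ by $\Psi_1/\rho$. We also have
$$E_-^\rho qE_+^\rho=-E_-^\rho(e+e')E_+^\rho.$$
By (2.6), $K\|q(E_\pm^0-E_\pm^\rho)\|_2^2\le\mu'([b_r-\rho,b_r+\rho])$. Together these give
$$\sqrt K\,\|E_-^0qE_+^0\|_2\le2\sqrt{\Psi_1/\rho}+2\,\mu'([b_r-\rho,b_r+\rho])^{1/2}.$$
The measure $\mu'$ has no atoms. So along any sequence of pairs with $\Psi_1\to0$, whatever the values of $K$,
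$$\sqrt K\,\|[q,E_i]\|_2\to0\qquad(0\le i\le n).\tag{5.1}$$

*Step 2: limit points.* Let $\mathcal Z\subset\mathbb R^3$ be the closure of the set of all triples $(\min(\Psi_1,1),\Psi_2,\Psi_3)$. It is compact, because $\Psi_2$ and $\Psi_3$ are bounded uniformly in $K$. We claim that the first non-zero coordinate of each $\zeta\in\mathcal Z$ exists and is positive.

We know that $\zeta_1\ge0$. Suppose $\zeta_1=0$, and choose pairs whose triples converge to $\zeta$. Form the tracial ultraproduct $(\widehat{\mathcal M},\hat\tau)$ of the corners $(q\mathcal Mq,K\tau)$, which is embeddable. Let $P_i$, $Q_j$ and $\hat y$ be the elements represented by $qE_iq$, $q_j$ and $qyq$.

By (5.1), $(P_i)$ is a partition. By (2.6),
$$\hat\tau(P_iQ_j)=\lim K\tau(E_iq_j)=\frac{\pi_i}{m+1}.$$
By (5.1), Cauchy–Schwarz and (2.6),
$$\hat\tau(\hat yP_i)=\lim K\tau(qyE_i)=\pi_i\theta_i.$$
With $\Theta=\sum_i\theta_iP_i$, it follows that
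$$\|\hat y-\Theta\|_2^2=\hat\tau(\hat y^2)-\sum_i\pi_i\theta_i^2=\zeta_2.$$
Thus $\zeta_2\ge0$. If $\zeta_2=0$, then $\hat y=\Theta$ and $\zeta_3=\Phi$, which is positive by Proposition 4.5. This proves the claim.

*Step 3: the weights.* On the compact set $\mathcal Z\cap\{\zeta_1=0\}$, the open sets $\{L\zeta_2+\zeta_3>0\}$ increase with $L\in\mathbb N$ and form a cover. So one of them covers; fix that $L$. In the same way, $L'\zeta_1+L\zeta_2+\zeta_3>0$ on all of $\mathcal Z$ for some $L'\in\mathbb N$. This function has a positive minimum on $\mathcal Z$, so a large multiple of $(L',L,1)$ has the required property. ∎

It remains to read these quantities from the spectrum of the sum.

**Lemma 5.3.** *From $T$, $K$ and $\Lambda\in\mathbb N^3$ one can compute a rational $s\in(0,1)$ and a rational polynomial $f$ such that every unbiased pair of type $\nu_{m,K}$ satisfies*
$$\Big|\tau f(sx+a)-\sum_{l=1}^3\Lambda_l\Psi_l\Big|\le1.$$

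*Proof.* By (2.6), the terms $\tau(q_*(y-b_r)_+)$ are computable constants, and
$$\tau\big((qyq)^2\big)=\tau\big((q_*yq_*)^2\big)-\Big(1-\frac2K\Big)\int t^2\,d\mu'(t).$$
Let $j$ now range over $\{*,0,\dots,m\}$, with $a_*=0$ and $a_j=j+1$ otherwise. We obtain
$$\sum_l\Lambda_l\Psi_l=\chi'+\sum_j\tau\big(k_j(q_jxq_j)\big)$$
for a computable constant $\chi'$ and computable Lipschitz functions $k_j$ on $[\xi(0),\xi(1)]$. Each $k_j$ is applied in the corner of $q_j$.

We use first-order perturbation theory to isolate these corners. Put
$$x^\circ=\sum_jq_jxq_j,\qquad S=\sum_{j\ne j'}\frac{q_jxq_{j'}}{a_j-a_{j'}}.$$
Then $S^*=-S$ and $[S,a]=x^\circ-x$. Taylor's formula gives
$$\big\|e^{sS}(a+sx)e^{-sS}-(a+sx^\circ)\big\|\le C_1s^2,$$
with $C_1$ computable and independent of the pair.

For small $s$, the intervals $a_j+s[\xi(0),\xi(1)]$ lie in $[-1,m+2]$ and are at least $1/2$ apart. On them define $F_s(a_j+st)=\chi'+k_j(t)$. Extend $F_s$ linearly between the intervals and by constants outside. Its Lipschitz constant is at most $C_2/s$, with $C_2$ computable, and
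$$\tau F_s(a+sx^\circ)=\sum_l\Lambda_l\Psi_l.$$
By Weyl's inequality, $\tau F_s(a+sx)$ differs from this by at most $C_1C_2s$. Choose $s$ so that this error is at most $1/2$. Then choose a rational polynomial $f$ within $1/2$ of $F_s$ on $[-1,m+2]$. ∎

### 5.2. Main result

**Theorem 5.4.** *Let $\mu$ be a compactly supported, atomless probability measure with computable quantiles, and fix an integer $K_0\ge2$. Consider inputs $(m,K,s,f)$, where $m\ge2$ and $K\ge K_0$ are integers, $s\in(0,1)$ is rational and $f$ is a rational polynomial. Write $\mathcal I=\mathcal I(\nu_{m,K},s,f)$.*

1. *The set of inputs with $\mathcal I>0$ is not recursively enumerable.*
2. *The halting problem is decidable from any oracle that returns, for each input, a rational within $1$ of $\mathcal I$. Conversely, such approximations can be computed from a halting oracle.*

*Both statements remain true if (2.4) is restricted to strong noise models with eigenvalues $\xi(k/N)$. If $\mu$ is the semicircle law, they also remain true for strong noise models with GOE eigenvalues. In both cases the models obey the optimal isotropic local law.*

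*Proof.* Given $T$ and a triple $\Lambda$ of positive integers, choose $K\ge K_0$ with $K\ge C(\Lambda_2+\Lambda_3)$, where $C$ comes from Lemma 5.1. Compute $s$ and $f$ by Lemma 5.3, and let
$$\mathcal I_{T,\Lambda}=\mathcal I(\nu_{m,K},s,f-2).$$
We evaluate this number using Theorem 3.2. If $T$ halts, Lemmas 5.1 and 5.3 give $\mathcal I_{T,\Lambda}\le0$ for every $\Lambda$. If $T$ does not halt, Lemmas 5.2 and 5.3 give $\mathcal I_{T,\Lambda}\ge1$ for some $\Lambda$. Hence
$$T\text{ does not halt}\iff\mathcal I_{T,\Lambda}>0\text{ for some }\Lambda.\tag{5.2}$$
The non-halting machines are not recursively enumerable, which proves the first statement.

Multiplying $f$ by a positive integer multiplies $\mathcal I$ by the same integer. An oracle with error $1$ therefore gives approximations of any accuracy. Using it, search for a $\Lambda$ that verifies the right side of (5.2), and run $T$ in parallel. Exactly one of the two procedures stops, so halting is decided.

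Conversely, Theorem 3.2 gives a computable sequence decreasing to $\mathcal I$. A halting oracle decides whether this sequence ever falls below a given integer, and so locates $\mathcal I$ to within $1$.

Finally, Theorem 3.2 shows that the restrictions on the noise model do not change $\mathcal I$. The local law was noted in Section 2.2. ∎

**Remark 5.5.** In [BKM+22] the non-zero part of $\nu$ has a density. Theorem 5.4 extends to that setting. Spread each non-zero atom of $\nu_{m,K}$ uniformly over an interval of rational width $\rho\le1$ centred at it, and add $\rho$ to the input. Any $A$ can be modified accordingly without changing its eigenvectors, and conversely. So $\mathcal I$ changes by at most a computable constant times $\rho$, and both statements transfer.

**Remark 5.6.** The hardness disappears at both extremes described in the introduction. For Haar eigenvectors, the answer is a polynomial in $s$ and the moments of $\mu$ and $\nu$. For arbitrary eigenvectors, it is the infimum in (3.1) without condition (2.6). By [BL06], restated in [BCD+10, Theorem 0.1], averaging the quantile functions of $sx$, $a$ and $sx+a$ over $L$ equal intervals gives the spectra of two $L\times L$ Hermitian matrices and of their sum. That infimum is therefore within an explicit $O(1/L)$ of a minimum over $U(L)$, and is computable.

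## 6. Conclusion

For the polynomial spectral statistics considered here, QUE and the isotropic local law say exactly as much as the unbiasedness condition (2.6). The sharp bounds that follow from this condition can be approached from above by finite matrices, but no algorithm approaches them from below. A computable and exact addition theorem for the Hessian model therefore needs further information about the noise, or a restriction on the statistics or on $A$.

Our result is a worst-case statement about the hypothesis, and it makes no claim about the Hessian of any particular network. The instances use very small $s$, and both the degree of $f$ and the number of atoms of $\nu$ are unbounded. We do not know whether the bounds remain uncomputable for one fixed $\nu$, or whether the smallest right edge of the spectrum allowed by QUE can be computed.
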